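# Symbol Elimination for Universal Theories of Distances with Uncountably Many Nodes

Claude

*Autonomous unpublished manuscript*

### (with Applications to Entailment Problems)

**Abstract.** We study universal sentences which describe graphs by linear inequalities between real-valued functions of the nodes, such as distances. If any set of nodes is allowed, satisfiability of these sentences is decidable, and the values of a real parameter for which a sentence is satisfiable form a finite union of intervals. We determine what happens if the set of nodes has to be uncountable. Satisfiability is then $\Sigma^1_1$-complete. The sets of parameter values in $[0,1)$ which arise are exactly the effectively analytic sets, so they need not be Borel. The lower bounds use five metrics, one edge predicate and two real constants, and are proved in ZFC. The main step is a finite list of universal axioms which forces integer multiplication to be encoded in the distances of every uncountable model. It follows that entailment between universal sentences over uncountable node sets is $\Pi^1_1$-complete.

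## 1 Introduction

Peuter, Marohn and Sofronie-Stokkermans [12] describe graph classes from wireless network research by universal axioms about nodes, edges and real-valued distances. They decide entailment between such descriptions by instantiating the node variables with constants. They then obtain conditions on parameters by eliminating the remaining symbols. This works because a countermodel can be cut down to the nodes named by constants.

The number of nodes nevertheless matters at several places in [12]. The completability condition used there asks for a model on a prescribed support. The quantifier elimination in the examples assumes that there are enough nodes. In the intended models, the nodes are points of Euclidean space. This suggests the following question.

> *Which conditions on a parameter result from eliminating all other symbols, if the nodes are required to form an uncountable set?*

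One might expect a simple answer. The sentences have no existential quantifiers, no variables ranging over numbers, and no functions from nodes to nodes. Unnamed nodes can always be deleted, so no axiom can demand that a certain distance occurs between them. We show that uncountability alone supplies enough distances to express arithmetic. The contributions are as follows.

- We give a universal sentence whose uncountable models exist and all encode the multiplication table of the integers (Theorem 9).
- We prove that the resulting sets of parameter values in $[0,1)$ are exactly the effectively analytic sets, and that existence of an uncountable model is $\Sigma^1_1$-complete (Theorem 13). The upper bounds hold for all arities. The lower bounds hold for five metrics, one edge predicate and two real constants.
- We deduce that entailment between universal sentences over uncountable node sets is $\Pi^1_1$-complete, and that the weakest condition on a parameter which guarantees it can be non-Borel (Corollary 14).
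- We extend the hardness result to $\aleph_n$ nodes, using symbols of arity $n+1$. For binary symbols, decidability returns above $2^{2^{\aleph_0}}$ nodes (Theorem 15).

*Related work.* Ramsey [13] showed how to decide whether a universal relational sentence has an infinite model. In his setting all infinite cardinalities behave alike. Related decision procedures with real values concern arbitrarily long sequences of reals satisfying a semialgebraic predicate [2] and infinite cliques in linear arithmetic [1]. In both, the numbers are attached to single nodes. Undecidability results for linear arithmetic with free predicates [4,5] use variables which range over numbers, and so do not apply here.

Our upper bound is an application of Keisler's work on uncountable models of infinitary sentences [6,7]. For models of size continuum in that setting see [14]. Hardness is immediate for general infinitary sentences. The difficulty here is to obtain it for finite universal sentences.

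The lower bound draws on the combinatorics of $\omega_1$. Todorčević [16,17] used coherent sequences and oscillation counts to build colourings which remain complicated on every uncountable set. Moore [10] combined oscillations with rationally independent rotations of the circle. We borrow these ideas. Those results concern particular structures on $\omega_1$. We need, in addition, *finitely many universal axioms* which force such behaviour in *every* uncountable model. We know of no earlier axiomatization of this kind.

*Structure of the paper.* Section 2 gives an example, and Section 3 the definitions and the known results we use. Section 4 finds product configurations in uncountable models, and Section 5 extracts arithmetic from them. Section 6 treats symbol elimination. Section 7 treats entailment and other cardinalities, and Section 8 concludes.

## 2 Motivation

**Distances can bound the number of nodes.** A first-order theory with an infinite model has models of all larger sizes. This fails if the distances have to be real numbers.

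**Example 1.** Consider loop-free directed graphs with a metric $d$ such that, for pairwise different $x,y,z$:

$$
\begin{array}{l}
d(x,y)>1,\qquad E(x,y)\lor E(y,x),\\[2pt]
E(x,y)\land E(x,z)\land d(x,y)\le d(x,z)\ \to\ 2\,(d(x,y)-1)\le d(x,z)-1 .
\end{array}
$$

Thus any two nodes are linked, and each node can tell its successors apart by their distances. The last axiom implies that each node has only countably many successors.

There is a model on $\omega_1$. Choose injections $e_\alpha:\alpha\to\mathbb N$. For $\xi<\alpha$ put an edge from $\alpha$ to $\xi$, and let $d(\xi,\alpha)=d(\alpha,\xi)=1+2^{-e_\alpha(\xi)}$.

There is no larger model. Otherwise, given a set $X$ of $\aleph_1$ nodes, some node would be neither in $X$ nor a successor of a node in $X$. All of $X$ would then be successors of that node. This is an argument of Sierpiński [15]. ■

**Which bounds can be recognized?** The example shows that simple axioms distinguish between infinite cardinalities. We will see that no algorithm recognizes the axioms which exclude uncountable models.

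## 3 Theories of distances

### 3.1 Universal sentences and parameter sets

There are two sorts, nodes and numbers. The sort of numbers is always interpreted as $\mathbb R$. A signature consists of finitely many node constants, predicates on nodes, and functions from tuples of nodes to numbers. Functions without arguments are *real constants*.

A *universal sentence* has the form $\forall\bar x\,\phi$, where $\bar x$ are node variables. The formula $\phi$ is a Boolean combination of equalities between nodes, predicate atoms, and linear inequalities with rational coefficients between terms of number sort. The size of a model is its number of nodes. Every nonempty set of nodes which contains the named nodes induces a model again.

**Definition 1.** For a universal sentence $N$ with a distinguished real constant $p$, let $\mathrm{Par}(N)$ be the set of values in $[0,1)$ which $p$ takes in uncountable models of $N$.

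So $\mathrm{Par}(N)$ is the exact result of eliminating all symbols except $p$. If models of any size are admitted, instantiation and quantifier elimination as in [12] turn the corresponding set into a finite union of intervals.

We write $\mathrm{fr}(\xi)$ for the fractional part of $\xi\in\mathbb R$. The binary digit $b_j(\xi)$, for $j\ge0$, is $1$ if $\mathrm{fr}(2^j\xi)\ge\frac12$ and $0$ otherwise. A *tree* is a prefix-closed set $T$ of words over $\{0,1\}\times\mathbb N$. Let $S_T$ be the set of those $p\in[0,1)$ for which $T$ has an infinite branch with first components $b_0(p),b_1(p),\dots$

We recall three standard facts [11].

- The *effectively analytic*, or $\Sigma^1_1$, subsets of $[0,1)$ are the sets $S_T$ with $T$ decidable. Equivalently, they are defined by an arithmetical formula preceded by existential quantifiers over subsets of $\mathbb N$.
- Some of these sets are not Borel.
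- Existence of an infinite branch in a decidable prefix-closed subset of $\mathbb N^*$ is $\Sigma^1_1$-complete.

### 3.2 Known results

**Theorem 1 ([8, Chapter II, §5]).** *There are injections $e_\alpha:\alpha\to\mathbb N$, for $\alpha<\omega_1$, such that for $\alpha<\beta$ we have $e_\alpha(\zeta)=e_\beta(\zeta)$ for all but finitely many $\zeta<\alpha$.*

**Theorem 2 (Davis, Putnam, Robinson, Matiyasevich [9]).** *From an algorithm enumerating $R\subseteq\mathbb N^2$ one can compute a finite system of equations in unknowns $n_1,\dots,n_m$, of the forms $n_i=1$, $n_i+n_j=n_k$ and $n_in_j=n_k$, such that $R$ is the set of pairs $(n_1,n_2)$ which extend to a solution in $\mathbb Z$.*

The logic $L_{\omega_1\omega}$ extends first-order logic by countable disjunctions. A *fragment* is a set of its formulae which contains the atomic formulae and is closed under subformulae, substitution and the first-order operations. In a linearly ordered structure, $\exists^*x$ means "there are arbitrarily large $x$".

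**Theorem 3 (Keisler's end extension theorem [7]).** *Let $F$ be a countable fragment which contains $\bigvee_n\exists^*x\,\varphi_n$ whenever it contains $\bigvee_n\varphi_n$. If a countable linearly ordered structure has a proper $F$-elementary end extension, then it has an uncountable one.*

## 4 Cubes in uncountable models

Let $\Pi_*$ consist of binary function symbols $d_1,\dots,d_5$, an edge predicate written $\prec$, and real constants $r,p$. For $x\prec y$ we abbreviate $d_1(x,y)-1,\dots,d_5(x,y)-1$ by

$$c(x,y),\quad t(x,y),\quad u(x,y),\quad v(x,y),\quad w(x,y).$$

The first axiom will put these quantities, as well as $r$ and $p$, into $[0,1)$.

We write $\equiv$ for congruence modulo $1$, and $\|\tau\|$ for the distance from $\tau$ to the nearest integer. A fixed integer combination $\tau$ of the quantities above is bounded. Hence $\tau\equiv0$, $\mathrm{fr}(\tau)\ge\frac12$ and $\|\tau\|\ge c(y,z)$ are Boolean combinations of linear inequalities. Every axiom below is therefore a universal sentence.

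### 4.1 Axioms for agreement

The idea is that a node $y$ carries a sequence indexed by its predecessors, and that $c(x,y)$ and $t(x,y)$ are two codes for the part of this sequence up to $x$. For $x\prec y,z$ put

$$D_x(y,z)=t(x,y)-t(x,z).$$

We say that $y,z$ *agree up to $x$* if $D_x(y,z)\equiv0$. For $x\preceq x'\prec y,z$, they *agree on $(x,x']$* if $D_x(y,z)\equiv D_{x'}(y,z)$.

- **(A1)** $\prec$ is a strict linear order. Each $d_i$ is a metric with $1\le d_i(x,y)<2$ for $x\ne y$. Moreover $0\le r,p<1$.
- **(A2)** For $x\prec y$ and $x'\prec y'$ we have $c(x,y)>0$, and $c(x,y)<c(x',y')$ implies $2c(x,y)\le c(x',y')$.
- **(A3)** If $x\prec x'\prec y$, then $c(x,y)\ne c(x',y)$.
- **(A4)** For $x\prec y,z$, we have $c(x,y)=c(x,z)$ iff $y,z$ agree up to $x$.
- **(A5)** Let $x\preceq x'\preceq x''\prec y,z$. If $y,z$ agree up to $x'$, they agree up to $x$. If they agree on $(x,x'']$, they agree on $(x,x']$.
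- **(A6)** If $x\prec x'\prec y\prec z$, then $y,z$ agree on $(x,x']$ or $\|D_x(y,z)-D_{x'}(y,z)\|\ge c(y,z)$.

**Lemma 4.** *The following hold in every uncountable model of (A1)–(A6).*

1. *The function $c$ takes countably many values. Every node has countably many predecessors. Every countable set of nodes has a strict upper bound.*
2. *Agreement up to $x$ and agreement on $(x,x']$ are equivalence relations. For $x\preceq x'\preceq x''$, two nodes agree on $(x,x'']$ iff they agree on $(x,x']$ and on $(x',x'']$. They agree up to $x'$ iff they agree up to $x$ and on $(x,x']$.*
3. *If $x_0\prec x_1\prec\cdots$ is an infinite sequence below $y$ and $z$, then $y,z$ agree on some $(x_n,x_{n+1}]$.*

*Proof:* (1) By (A2), each interval $[2^{-n-1},2^{-n})$ contains at most one value of $c$. The second claim follows by (A3). Hence a countable set of nodes, together with all their predecessors, does not exhaust the model.

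(2) The two relations say that $t(x,\cdot)$, respectively $t(x',\cdot)-t(x,\cdot)$, takes congruent values. The "if" directions follow by transitivity of $\equiv$. The "only if" directions follow from (A5) and transitivity.

(3) Suppose not. Then $y\ne z$, say $y\prec z$. By (2), the values $D_{x_n}(y,z)$ are pairwise incongruent. By (A6) they are infinitely many points of $\mathbb R/\mathbb Z$ with mutual distances at least $c(y,z)>0$, which is impossible. □

We use part (2) below without further mention.

### 4.2 A model on $\omega_1$

Let $r\in(0,1)$ be irrational and let $p\in[0,1)$. We define a structure $\mathcal M(r,p)$ whose nodes are the countable ordinals, with their usual order as $\prec$.

Put $f_\alpha=e_{\alpha+1}$, with the maps of Theorem 1. Thus $f_\alpha$ is defined on $[0,\alpha]$. Choose reals $\theta_\zeta$, for $\zeta<\omega_1$, which together with $1$ are linearly independent over $\mathbb Q$. For $\xi<\alpha$ let

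$$t(\xi,\alpha)=\mathrm{fr}\Big(\sum_{\zeta\le\xi}\theta_\zeta\,\big(f_\alpha(\zeta)-f_\xi(\zeta)\big)\Big).$$

Only finitely many summands are nonzero. We obtain

$$D_\xi(\alpha,\beta)\equiv\sum_{\zeta\le\xi}\theta_\zeta\,\big(f_\alpha(\zeta)-f_\beta(\zeta)\big).\tag{1}$$

Let $L_\xi$ be the set of restrictions of the maps $f_\alpha$, $\alpha>\xi$, to $[0,\xi]$. It is countable, since its elements are finite modifications of $f_\xi$. By (1), the values $D_\eta(\xi,\alpha)$ with $\eta<\xi$ form a finite subset of $\mathbb R/\mathbb Z$. This subset depends only on the restriction $g\in L_\xi$ of $f_\alpha$. Choose $\varepsilon(g)>0$ below all distances between distinct points of it.

Fix disjoint infinite sets $K_0,K_1,\dots$ of positive integers. For each $\xi$ choose an injection $k_\xi:L_\xi\to\mathbb N$ with $k_\xi(g)\in K_{g(\xi)}$ and $2^{-k_\xi(g)}\le\varepsilon(g)$. Let

$$c(\xi,\alpha)=2^{-k_\xi(g)},\qquad\text{where } g\in L_\xi \text{ is the restriction of } f_\alpha .$$

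For $\alpha<\beta$, let $W(\alpha,\beta)$ be the finite word over $\{+,-\}$ which lists the signs of the nonzero differences $f_\beta(\zeta)-f_\alpha(\zeta)$, $\zeta\le\alpha$, in increasing order of $\zeta$. Let $\mathrm{asc}(W)$ be the number of places in a word $W$ where $-$ is immediately followed by $+$. Put $o(\alpha,\beta)=\mathrm{asc}(W(\alpha,\beta))$ and

$$u=\mathrm{fr}(r\,o),\qquad v=\mathrm{fr}\Big(r\binom o2\Big),\qquad w=\mathrm{fr}(p\,o).$$

Finally, extend $d_1,\dots,d_5$ symmetrically, with $d_i(\alpha,\alpha)=0$.

**Lemma 5.** *$\mathcal M(r,p)$ satisfies (A1)–(A6). Nodes $\alpha,\beta$ agree up to $\xi$, or on $(\xi,\eta]$, iff $f_\alpha$ and $f_\beta$ coincide on $[0,\xi]$, or on $(\xi,\eta]$, respectively.*

*Proof:* The second claim follows from (1) and linear independence, and it gives (A5). The triangle inequalities hold because all nonzero distances lie in $[1,2)$. This gives (A1). Axiom (A2) holds because the values of $c$ are powers of $2$. Axiom (A3) holds because $f_\alpha$ is injective and the sets $K_n$ are disjoint. Axiom (A4) holds because $k_\xi$ is injective. Axiom (A6) holds by the choice of $\varepsilon(g)$. □

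### 4.3 Existence of cubes

**Definition 2.** Let $x_0\prec\dots\prec x_k\preceq h$. A *cube over $x_0,\dots,x_k$ of height $h$* is a family of nodes $y_s\succ h$, for $s\in\{0,1\}^k$, such that

- all $y_s$ agree up to $x_0$ and on $(x_k,h]$, and
- for $1\le i\le k$, the nodes $y_s,y_{s'}$ agree on $(x_{i-1},x_i]$ iff $s_i=s'_i$.

Its *base* is $y_{0\dots0}$. Its *type* is the tuple of values $c(x_k,y_s)$.

A cube of height $h$ also has every height between $x_k$ and $h$. By (A4), corresponding nodes of two cubes of the same type agree up to $x_k$.

**Theorem 6.** *In every uncountable model of (A1)–(A6), and for every $k\ge0$, there are nodes $x_0\prec\dots\prec x_k$ and a type such that cubes of this type exist for every height $h\succeq x_k$.*

*Proof:* It suffices to find cubes of every height. Indeed, there are only countably many types. If each of them were missing at some height, all would be missing at an upper bound of these heights.

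We use induction on $k$. For $k=0$, take any $x_0$ and a single node above $h$. Suppose that $x_0,\dots,x_k$ and a type have been found. In Steps 1 and 2, all cubes have this type.

**Step 1: The bases split.** Let $z\succeq x_k$. Call a value $\gamma$ of $c$ *persistent at $z$* if, for every $h\succeq z$, there is a cube of height $h$ whose base $y$ has $c(z,y)=\gamma$. Each of the countably many other values is missing at some height. So there is a node $\bar z\succeq z$ such that the base of every cube of height $\bar z$ gives a persistent value.

Suppose that every $z$ has just one persistent value $\gamma(z)$. For $z\prec z'$, take a cube of height above $\bar z$ and $\bar z'$, with base $y$. By (A3),

$$\gamma(z)=c(z,y)\ne c(z',y)=\gamma(z').$$

Thus $c$ takes uncountably many values, a contradiction.

So some $z$ has two persistent values $\gamma_0\ne\gamma_1$. We have $z\succ x_k$, because the type determines $c(x_k,y)$. For each $x\succeq z$ and $j\in\{0,1\}$, choose a cube $Y_j(x)$ of height $x$ whose base gives the value $\gamma_j$. By (A4), the bases of $Y_0(x)$ and $Y_1(x)$ do not agree up to $z$.

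**Step 2: The bases agree again.** We claim that there is $z'\succeq z$ with the following property. For every $h\succeq z'$ there is $x\succeq h$ such that the bases of $Y_0(x)$ and $Y_1(x)$ agree on $(z',h]$.

Otherwise we can choose $z=z_0\prec z_1\prec\cdots$ such that, for all $n$ and all $x\succeq z_{n+1}$, these two bases do not agree on $(z_n,z_{n+1}]$. Taking $x$ above all $z_n$ contradicts Lemma 4(3).

**Step 3: The new cubes.** Put $x_{k+1}=z'$. Given $h\succeq z'$, take $x$ as in Step 2. Let $y_{sj}$ be the node with index $s$ in $Y_j(x)$.

The nodes $y_{s0}$ and $y_{s1}$ agree up to $x_k$. So the conditions concerning $x_0,\dots,x_k$ are inherited. On $(x_k,x]$, every node agrees with the base of its own cube. The two bases agree up to $x_k$ but not up to $z$, so they do not agree on $(x_k,x_{k+1}]$. They do agree on $(x_{k+1},h]$. Hence $(y_{sj})$ is a cube over $x_0,\dots,x_{k+1}$ of height $h$. □

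## 5 Arithmetic in uncountable models

For a function $F$ on $\{0,1\}^2$ put

$$\nabla F=F(0,0)-F(0,1)-F(1,0)+F(1,1).$$

A subscript on $\nabla$ indicates the variables to which it is applied.

### 5.1 Multiples of the constant $r$

We have no control over the word which a single interval of a cube contributes to $W$. The operator $\nabla$ cancels these contributions and leaves only the ascents at the junctions between intervals. The next two axioms record this. All indices range over $\{0,1\}$.

**(B1)** Let $x\prec x'\prec a\prec y_{ij}$. Assume that

- $y_{i0},y_{i1}$ agree up to $x'$, for each $i$;
- $y_{0j},y_{1j}$ agree on $(x,a]$, for each $j$;
- $a$ and $y_{00}$ do not agree on $(x,x']$.

Then $\nabla_{ij}\,u(a,y_{ij})\equiv0$.

**(B2)** Let $x_0\prec\dots\prec x_4\prec a_{ij}\preceq h\prec y_{ij}$, and write $I_n=(x_{n-1},x_n]$. Assume that

- the four nodes $y_{ij}$ agree up to $x_1$ and on $(x_3,h]$;
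- $y_{ij},y_{i'j'}$ agree on $I_2$ iff $i=i'$, and on $I_3$ iff $j=j'$;
- $a_{ij}$ agrees with $y_{ij}$ on $I_2$ and on $I_3$;
- on each of $I_1$ and $I_4$, the four nodes $a_{ij}$ agree with one another but not with $y_{00}$.

Then $\nabla_{ij}\,u(a_{kl},y_{ij})\equiv\pm r$ for some $k,l$ and some choice of the sign.

**Lemma 7.** *$\mathcal M(r,p)$ satisfies (B1) and (B2).*

*Proof:* In (B1), Lemma 5 gives $W(a,y_{ij})=A_iMB_j$. Here $M$ is the nonempty word contributed by $(x,x']$. Hence

$$o(a,y_{ij})=\mathrm{asc}(A_iM)+\mathrm{asc}(MB_j)-\mathrm{asc}(M),$$

and $\nabla_{ij}\,o(a,y_{ij})=0$.

In (B2), fix $k,l$. The words $W(a_{kl},y_{ij})$ are

$$MZ,\qquad MA_kZ,\qquad MB_lZ,\qquad MA_kB_lZ,$$

where $A_k$ is present iff $i\ne k$, and $B_l$ is present iff $j\ne l$. The four factors are nonempty. They are contributed by $[0,x_1]$, $I_2$, $I_3$ and $(x_3,a_{kl}]$, respectively. The word $A_1$ is $A_0$ with all signs exchanged, and likewise for $B_1$ and $B_0$. The last letter of $M$ comes from $I_1$, and the first letter of $Z$ from $I_4$. These two letters therefore do not depend on $k,l$.

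For a nonempty word $X$, let $\ell(X)=1$ if $X$ ends with $-$, and let $\varphi(X)=1$ if $X$ begins with $+$. Otherwise let these values be $0$. For nonempty $X,Y$,

$$\mathrm{asc}(XY)=\mathrm{asc}(X)+\mathrm{asc}(Y)+\ell(X)\varphi(Y).$$

Expanding the four words gives

$$\nabla_{ij}\,o(a_{kl},y_{ij})=(-1)^{k+l}\,\big(\ell(A_k)-\ell(M)\big)\big(\varphi(B_l)-\varphi(Z)\big).$$

Choose $k$ with $\ell(A_k)\ne\ell(M)$ and $l$ with $\varphi(B_l)\ne\varphi(Z)$. The right-hand side is then $\pm1$. □

**Lemma 8.** *In every uncountable model of (A1)–(A6), (B1) and (B2), and for every $n\ge0$, there are a node $a$ and nodes $y(\mu_1,\dots,\mu_n)\succ a$, indexed by $\mu_1,\dots,\mu_n\in\{0,1\}^2$, such that*

$$u\big(a,y(\mu_1,\dots,\mu_n)\big)\equiv U_0+\sum_{l=1}^nU_l(\mu_l)$$

*for a constant $U_0$ and functions $U_1,\dots,U_n$ with $\nabla U_l\equiv\pm r$. The $n$ signs can be prescribed.*

*Proof:* Apply Theorem 6 with $k=4n$. Take a cube $(a_s)$ of the type it provides. Then take a cube $(y_s)$ of the same type whose height $h$ lies above all $a_s$. The nodes $a_s$ and $y_{s'}$ agree on $(x_{i-1},x_i]$ iff $s_i=s'_i$.

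Divide the indices $s$ into $n$ blocks of four bits. Let $y(\mu_1,\dots,\mu_n)$ be the node $y_s$ whose $l$-th block is $0\mu_l0$ for each $l$. Let $a(\mu_1,\dots,\mu_n)$ be the node $a_s$ whose $l$-th block is $1\mu_l1$ for each $l$. Write $\mathbf 0=(0,0)$, and let $y^l_\mu$ be $y(\mathbf 0,\dots,\mu,\dots,\mathbf 0)$ with $\mu$ in position $l$.

Call $a'=a(\nu_1,\dots,\nu_n)$ *good for $l$* if $\nabla_\mu\,u(a',y^l_\mu)\equiv\pm r$. For each $l$ there is a pair $\tau_l$ such that all these nodes with $\nu_l=\tau_l$ are good for $l$. Otherwise choose, for each of the four values of $\nu_l$, one node which is not good. These four nodes, together with the $y^l_\mu$, the nodes $x_{4l-4},\dots,x_{4l}$ and $h$, violate (B2). Hence $a=a(\tau_1,\dots,\tau_n)$ is good for every $l$.

Put $U(\mu_1,\dots,\mu_n)=u(a,y(\mu_1,\dots,\mu_n))$. On $(x_{4l-1},x_{4l}]$ all nodes $y(\mu_1,\dots,\mu_n)$ agree with one another but not with $a$. So (B1), applied to this interval, gives

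$$U(\mu_1,\dots,\mu_n)\equiv U(\mu_1,\dots,\mu_l,\mathbf 0,\dots,\mathbf 0)+U(\mathbf 0,\dots,\mathbf 0,\mu_{l+1},\dots,\mu_n)-U(\mathbf 0,\dots,\mathbf 0).$$

Using this for $l=1,\dots,n-1$ yields the stated decomposition, with $U_0=U(\mathbf 0,\dots,\mathbf 0)$ and $U_l(\mu)=u(a,y^l_\mu)-U_0$. Reindexing position $l$ by $(i,j)\mapsto(1-i,j)$ changes the sign of $\nabla U_l$. □

### 5.2 Products

**Definition 3.** An *array* $A$ consists of a node $a$ and sixteen nodes $z_{\mu\nu}\succ a$, for $\mu,\nu\in\{0,1\}^2$, not necessarily different, such that

$$u(a,z_{\mu\nu})\equiv u(a,z_{\mu\mathbf 0})+u(a,z_{\mathbf 0\nu})-u(a,z_{\mathbf{00}})\qquad\text{for all }\mu,\nu.$$

Its *value* is the following quadruple, taken modulo $1$:

$$
\begin{array}{ll}
\mathrm{row}(A)=\nabla_\mu\,u(a,z_{\mu\mathbf 0}), & \mathrm{col}(A)=\nabla_\nu\,u(a,z_{\mathbf 0\nu}),\\[3pt]
\mathrm{prod}(A)=\nabla_\mu\nabla_\nu\,v(a,z_{\mu\nu}),\quad & \mathrm{par}(A)=\nabla_\nu\,w(a,z_{\mathbf 0\nu}).
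\end{array}
$$

The last two axioms concern all arrays $A$ and $B$.

- **(C1)** If $\mathrm{col}(A)\equiv0$, then $\mathrm{prod}(A)\equiv0$ and $\mathrm{par}(A)\equiv0$.
- **(C2)** If $\mathrm{row}(B)\equiv\mathrm{row}(A)$ and $\mathrm{col}(B)\equiv\mathrm{col}(A)+r$, then $\mathrm{prod}(B)\equiv\mathrm{prod}(A)+\mathrm{row}(A)$ and $\mathrm{par}(B)\equiv\mathrm{par}(A)+p$.

Let $N_0$ be the conjunction of (A1)–(A6), (B1), (B2), (C1) and (C2).

**Theorem 9.**

1. *$\mathcal M(r,p)$ is a model of $N_0$. Every array in it has value $(mr,nr,mnr,np)$ for some $m,n\in\mathbb Z$.*
2. *Every uncountable model of $N_0$ contains, for all $m,n\in\mathbb Z$, an array with value $(mr,nr,mnr,np)$.*

*Proof:* (1) Since $r$ is irrational, the congruences in Definition 3 imply the corresponding equations for $o$. So $o(a,z_{\mu\nu})=F(\mu)+G(\nu)$ for integer-valued functions $F,G$. Put $m=\nabla F$ and $n=\nabla G$. The operator $\nabla$ annihilates constants, and

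$$\binom{F+G}2=\binom F2+\binom G2+FG.$$

Hence the array has value $(mr,nr,mnr,np)$. The first two entries determine $m$ and $n$, again by irrationality. This gives (C1) and (C2). The other axioms hold by Lemmas 5 and 7.

(2) Apply Lemma 8 with $|m|+|n|$ positions. Prescribe the sign of $m$ for the first $|m|$ positions, and the sign of $n$ for the others. Let $z_{\mu\nu}=y(\mu,\dots,\mu,\nu,\dots,\nu)$, with $\mu$ in the first $|m|$ positions. This gives an array $A_{m,n}$ with $\mathrm{row}\equiv mr$ and $\mathrm{col}\equiv nr$.

By (C1), $A_{m,0}$ has the required value. Axiom (C2) relates $A_{m,n}$ to $A_{m,n+1}$. The claim follows by induction upwards and downwards from $n=0$. □

## 6 Symbol elimination

### 6.1 Every effectively analytic set occurs

A *requirement* consists of a recursively enumerable set $R\subseteq\mathbb N^2$ and a Boolean combination $\psi(\xi_1,\xi_2,\xi_3)$ of conditions $\xi_i\equiv0$ and $\mathrm{fr}(\xi_i)\ge\frac12$. A pair $(r,p)$ *meets* it if $\psi(n_1r,n_2r,n_2p)$ holds for all $(n_1,n_2)\in R$.

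**Lemma 10.** *From a requirement one can compute a universal $\Pi_*$-sentence $K$ with the following properties.*

1. *In every uncountable model of $N_0\land K$, the pair $(r,p)$ meets the requirement.*
2. *If $r\in(0,1)$ is irrational, $p\in[0,1)$, and $(r,p)$ meets the requirement, then $\mathcal M(r,p)\models K$.*

*Proof:* Take a system of equations for $R$ as in Theorem 2. The sentence $K$ quantifies universally over an array $A_i$ for each unknown $n_i$, and an array $B_e$ for each product equation $e$. Its premises are:

- $\mathrm{col}(A_i)\equiv r$, for each equation $n_i=1$;
- $\mathrm{col}(A_i)+\mathrm{col}(A_j)\equiv\mathrm{col}(A_k)$, for each equation $n_i+n_j=n_k$;
- $\mathrm{row}(B_e)\equiv\mathrm{col}(A_i)$, $\mathrm{col}(B_e)\equiv\mathrm{col}(A_j)$ and $\mathrm{prod}(B_e)\equiv\mathrm{col}(A_k)$, for each equation $e$ of the form $n_in_j=n_k$.

Its conclusion is $\psi(\mathrm{col}(A_1),\mathrm{col}(A_2),\mathrm{par}(A_2))$.

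(1) Extend $(n_1,n_2)\in R$ to an integer solution. Theorem 9(2) provides arrays $A_i$ with value $(0,n_ir,0,n_ip)$ and $B_e$ with value $(n_ir,n_jr,n_in_jr,n_jp)$. They satisfy the premises, so $\psi(n_1r,n_2r,n_2p)$ holds.

(2) Suppose that arrays in $\mathcal M(r,p)$ satisfy the premises. By Theorem 9(1), there are integers $n_i$ with $\mathrm{col}(A_i)\equiv n_ir$ and $\mathrm{par}(A_i)\equiv n_ip$. By the same theorem and the irrationality of $r$, these integers solve the system. Hence $(n_1,n_2)\in R$, and the conclusion holds. □

**Theorem 11.** *From an algorithm deciding a tree $T$ one can compute a universal $\Pi_*$-sentence $N_T$ which implies $N_0$ and satisfies $\mathrm{Par}(N_T)=S_T$.*

*Proof:* Fix an effective enumeration $\sigma_0,\sigma_1,\dots$, without repetitions, of the words over $\{0,1\}\times\mathbb N$. Say that $r$ *selects* $\sigma_i$ if $b_i(r)=1$. Consider the following conditions.

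- (i) $nr\not\equiv0$ for all $n\ge1$.
- (ii) If $\sigma_i\notin T$, or if neither of $\sigma_i,\sigma_j$ is a prefix of the other, then $b_i(r)=0$ or $b_j(r)=0$. The case $i=j$ is included.
- (iii) If $j<|\sigma_i|$ and letter number $j$ of $\sigma_i$, counted from $0$, has first component $\beta$, then $b_i(r)=0$ or $b_j(p)=\beta$.

Condition (i) is a requirement with $R=\{(n,n)\mid n\ge1\}$. Condition (ii) is a requirement whose set $R$ consists of pairs $(2^i,2^j)$. So is (iii), for each $\beta\in\{0,1\}$. Let $N_T$ be the conjunction of $N_0$ and the four sentences given by Lemma 10.

In an uncountable model of $N_T$, conditions (i)–(iii) hold. By (i), $r$ is irrational, so it selects infinitely many words. By (ii), these words lie in $T$ and form a chain. They therefore determine an infinite branch. By (iii), its first components are the digits of $p$. Thus $p\in S_T$.

Conversely, let $p\in S_T$ and fix a branch witnessing this. Let $I$ be the set of indices of its prefixes. Different infinite subsets $J\subseteq I$ give different numbers $r=\sum_{i\in J}2^{-i-1}$, so one of these numbers is irrational. This $r$ selects exactly the words $\sigma_i$ with $i\in J$. Hence (i)–(iii) hold, and $\mathcal M(r,p)\models N_T$. □

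### 6.2 No other sets occur

**Theorem 12.** *For every universal sentence $N$, over any signature as in Section 3.1, the set $\mathrm{Par}(N)$ is effectively analytic. The set of universal sentences which have an uncountable model is $\Sigma^1_1$.*

*Proof:* Replace each real-valued function symbol $f$, including the real constants, by predicates $R_{f,q}(\bar x)$ for $q\in\mathbb Q$. Their intended meaning is $f(\bar x)<q$. These predicates describe a real-valued function iff, for all $\bar x$,

$$\bigvee_qR_{f,q}(\bar x),\qquad\bigvee_q\neg R_{f,q}(\bar x),\qquad\bigwedge_q\Big(R_{f,q}(\bar x)\leftrightarrow\bigvee_{q'<q}R_{f,q'}(\bar x)\Big).$$

A strict linear inequality is the disjunction, over all half-open rational boxes on which it holds, of the statements that the terms lie in the box. So $N$ translates into a sentence $\psi_N$ of $L_{\omega_1\omega}$ which speaks only about nodes. Add a new symbol $<$, and let $F$ be the least fragment which contains $\psi_N$ and has the closure property of Theorem 3.

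We claim that $N$ has an uncountable model with a given value of $p$ iff there are countable linearly ordered structures $\mathcal A,\mathcal B$ such that

- $\mathcal A\models\psi_N$, and the predicates $R_{p,q}$ in $\mathcal A$ describe the given value, and
- $\mathcal B$ is a proper $F$-elementary end extension of $\mathcal A$.

Theorem 3 gives one direction. For the other, cut an uncountable model down to $\aleph_1$ nodes and order them in type $\omega_1$. Since $F$ is countable, closing under witnesses gives arbitrarily long countable initial segments which are $F$-elementary. Two of them serve as $\mathcal A$ and $\mathcal B$.

The formulae of $F$ have finite codes from which their immediate subformulae can be computed, uniformly in $N$. The displayed condition thus asserts that there are two structures on subsets of $\mathbb N$, together with satisfaction relations for $F$, which have certain arithmetical properties. It is therefore $\Sigma^1_1$ in $N$ and the digits of $p$. Omitting the condition on $p$ proves the second claim. □

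We can now answer the question of the introduction.

**Theorem 13.**

1. *A set $S\subseteq[0,1)$ equals $\mathrm{Par}(N)$ for some universal sentence $N$ iff $S$ is effectively analytic.*
2. *Deciding whether a universal sentence has an uncountable model is $\Sigma^1_1$-complete.*

*Both statements remain true for sentences about five metrics, one edge predicate and two real constants.*

*Proof:* Part (1) follows from Theorems 11 and 12. The upper bound in (2) is part of Theorem 12.

For hardness, turn a decidable prefix-closed set $T_0\subseteq\mathbb N^*$ into a tree $T$ by giving every letter the first component $0$. Then $S_T\ne\emptyset$ iff $T_0$ has an infinite branch. Since $N_T$ implies $0\le p<1$, this holds iff $N_T$ has an uncountable model. □

## 7 Checking entailment

In [12, Section 6], inclusion between graph classes is reduced to an entailment $G_1\models G_2$ between universal sentences, by eliminating existentially quantified predicates. The entailment is then decided by instantiation. We say that it holds *over uncountable node sets* if every uncountable model of $G_1$ satisfies $G_2$.

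**Corollary 14.** *Entailment between universal sentences over uncountable node sets is $\Pi^1_1$-complete. The sets of values $p\in[0,1)$ for which such an entailment holds are exactly the complements in $[0,1)$ of the effectively analytic sets.*

*Proof:* After its existential variables are replaced by new constants, $G_1\land\neg G_2$ is a universal sentence. The entailment fails iff this sentence has an uncountable model. Conversely, we may take $G_1=N_T$ and $G_2=\bot$. Now apply Theorem 13. □

In particular, no calculus with recursively enumerable proofs is sound and complete for these entailments. Moreover, the weakest condition on $p$ can be non-Borel. It is then not expressible even by countable conjunctions and disjunctions of formulae of real arithmetic.

### 7.1 Application: Node sets of a given size

**Theorem 15.**

1. *$N_0$ has a model with $2^{\aleph_0}$ nodes iff the continuum hypothesis holds.*
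2. *For each integer $n\ge1$, existence of a model with $\aleph_n$ nodes is $\Sigma^1_1$-hard for universal sentences with symbols of arity at most $n+1$. Hence, if $2^{\aleph_0}<\aleph_\omega$, existence of a model with $2^{\aleph_0}$ nodes is $\Sigma^1_1$-hard for universal sentences.*
3. *For each $\kappa>2^{2^{\aleph_0}}$, existence of a model with $\kappa$ nodes is decidable for universal sentences with symbols of arity at most $2$.*

*Proof:* Let $\lambda$ be an infinite cardinal. A linear order with more than $\lambda$ elements has an element with at least $\lambda$ predecessors. Otherwise a subset of size $\lambda$ would have a downward closure of size $\lambda$, and any element outside this closure would give a contradiction.

(1) By this observation and Lemma 4(1), models of $N_0$ have at most $\aleph_1$ nodes. By Theorem 9(1), this size is attained.

(2) The case $n=1$ is Theorem 13(2), since every uncountable model can be cut down to $\aleph_1$ nodes. Given $N=\forall\bar x\,\phi$ without node constants, let $\phi^z$ arise by adding an argument $z$ to every function and predicate symbol of the signature. Let $N^+$ say that a new predicate $\sqsubset$ is a strict linear order, and that $\phi^z(\bar x)$ holds whenever all entries of $\bar x$ are $\sqsubset z$.

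If $N$ has a model of size $\lambda$, then each nonempty proper initial segment of $\lambda^+$ carries a model of $N$. This gives a model of $N^+$ of size $\lambda^+$. The converse follows from the observation above. Iterating the construction $n-1$ times proves the claim.

(3) This is Ramsey's argument [13] with a stronger partition theorem. Let $N$ have $k$ variables and a model of size $\kappa$. Order the unnamed nodes linearly. Colour each increasing pair $(x,y)$ by the values of all symbols on arguments taken from $x$, $y$ and the named nodes. There are at most $2^{\aleph_0}$ colours.

By the Erdős–Rado theorem [3], a colouring of the pairs of more than $2^\lambda$ elements with $\lambda$ colours has an infinite homogeneous set. So $N$ has a model consisting of the named nodes and $k+3$ further nodes whose increasing pairs all have one colour. Conversely, given such a finite model, assign this colour to all increasing pairs of an order of size $\kappa$. The result satisfies $N$, since every $k$-tuple in it has a copy in the finite model. Existence of such a finite model is a satisfiability problem in linear real arithmetic. □

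## 8 Conclusions

For universal sentences with linear constraints on real-valued functions, we have determined what symbol elimination yields when the node set must be uncountable. The conditions on a parameter in $[0,1)$ are exactly the effectively analytic ones. Satisfiability is $\Sigma^1_1$-complete, and entailment is $\Pi^1_1$-complete. The lower bounds depend on interpreting numbers as reals: the Archimedean property makes the range of $c$ countable and gives the finiteness in Lemma 4(3).

Two questions are not settled here. Our construction uses five metrics, and we do not know whether one is enough. For node sets of the size of the Euclidean plane, we have proved undecidability only under the assumption $2^{\aleph_0}<\aleph_\omega$. We do not know whether ZFC alone proves it.
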